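# The Number of Sub-Messages in Private Information Retrieval from Heterogeneous Uncoded Storage Constrained Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely messages must be split to achieve the capacity of private information retrieval (PIR) from $N$ databases with unequal, uncoded storage. We use the standard architecture, in which a full storage PIR scheme is run on each sub-message. Each message has $L$ packets, each database stores an integer number of packets of each message, and the total storage is $t$ times the library. Woolsey, Chen and Ji showed that $N$ sub-messages per message suffice for integer $t$. We show that if $t/N$ tends to a constant in $(0,1)$, $L\to\infty$ and $\log L=o(N)$, then for almost every storage profile the minimum number of sub-messages is $(1+o(1))\log_2 L/h(t/N)$, where $h$ is the binary entropy function. For every profile, we show that $\lceil\max\{t,N-t\}\rceil+\log_2L$ sub-messages suffice. This bound is tight in the worst case, including the coefficient of $\log_2 L$, when $t$ is an integer and $\log N\ll\log L\ll\min\{t,N-t\}$. Finally, we give an explicit iterative placement that is within a factor $O(\log L)$ of the minimum on every profile.

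## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ non-colluding databases (DBs) without revealing its index to any single DB. For full storage PIR (FS-PIR), where every DB holds the whole library, Sun and Jafar [2] proved that the least download per desired bit is $1+1/N+\cdots+1/N^{K-1}$. Tian, Sun and Chen [3] attained this cost with each message cut into $N-1$ pieces.

In storage constrained PIR (SC-PIR), each DB holds only part of the library. Attia, Kumar and Tandon [4] found the capacity for equal uncoded storage. Banawan *et al.* [5] showed that, for unequal storage, the capacity depends only on the total normalized storage $t$. Their placement is a linear program with exponentially many potential sub-messages. Woolsey, Chen and Ji [6] recast the placement as a filling problem. Their main theorem [6, Theorem 3] solves it with at most $N$ sub-messages for integer $t$, and they treat other values of $t$ by solving two such problems. Zhu *et al.* [7] reduced the number of sub-messages further for equal storage. For heterogeneous storage, we know of no general bound below $N$, and later applications of the filling problem use this same bound [8].

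In this paper, we take the message length into account. Let each message consist of $L$ packets, and call the list of DB capacities a *storage profile*. For typical profiles and moderate $L$, the number of sub-messages turns out to be governed by $\log L$ rather than by $N$.

*The contributions of this paper are the following.*

1. We determine the minimum number of sub-messages for almost all profiles. It is $(1+o(1))\log L/h(t/N)$ when $t/N$ tends to a constant in $(0,1)$, $L\to\infty$ and $\log L=o(N)$. The upper bound also holds for every profile whose DBs are all balanced in the sense of Definition 1 (Theorems 4 and 5, Corollary 1).
2. For every profile, we show that $\lceil\max\{t,N-t\}\rceil+\log L$ sub-messages suffice. This improves on $N$ whenever $t$ is an integer and $\log L<\min\{t,N-t\}$. Both terms are needed in the range stated in the abstract (Theorems 1 and 2).
3. We give an explicit iterative algorithm that is within a factor $O(\log L)$ of the minimum on every profile (Theorem 3).

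For example, let $t=N/2$ and let $L\to\infty$ be at most polynomial in $N$. Then the bound $N$ becomes $N/2+O(\log N)$ for all profiles and $(1+o(1))\log L$ for almost all of them.

Several of our tools are classical. Filling with $N$ sub-messages is the problem solved by systematic sampling [9] and by the wrap-around rule of scheduling [10]. Pairing two units, and repeatedly choosing the $t$ largest units, both appear in the splitting method of Deville and Tillé [11]. Representing a list of integers as subset sums of a small set is studied in [12], without our requirement that each element be used exactly $t$ times. We also use Ryser's exchange argument [13], Beck–Fiala rounding [14], and the second moment and squaring arguments of Erdős and Rényi for random subset sums [15].

Section II formulates the problem, and Section III collects basic facts on the filling problem. Sections IV, V and VI present three placement designs and the converse bounds. Sections VII and VIII contain the discussion and conclusion. Three lemmas are proved in the appendices.

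*Notation Convention:* We write $[n]=\{1,\ldots,n\}$. Logarithms are to base 2, except for $\ln$, and $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. The weight $|\boldsymbol b|$ of a binary vector is its number of ones, $\mathbf 1$ is the all-ones vector, and $\mathrm{conv}$ denotes the convex hull.

## II. Problem Formulation

There are $K\ge2$ independent messages, each consisting of $L$ packets of equal size. DB$_n$ has room for $Km_n$ packets, where $m_n\in\{0,\ldots,L\}$. The vector $\boldsymbol m$ is the storage profile. Define

$$t=\frac1L\sum_{n=1}^Nm_n,\qquad \rho=\frac tN,\qquad \bar\rho=\min\{\rho,1-\rho\}.$$

We assume $1\le t<N$, and $t$ need not be an integer.

We use the architecture of [6]. Every message is split in the same way into $F$ sub-messages of $\alpha_1,\ldots,\alpha_F$ packets. The $f$-th sub-message of every message is stored at a set $\mathcal N_f$ of DBs, and is retrieved from them by an FS-PIR scheme. This is private and correct [6]. By [2], the best normalized download cost of such a placement is

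$$\sum_f\frac{\alpha_f}{L}\,\varphi(|\mathcal N_f|),\qquad \varphi(j)=1+\frac1j+\cdots+\frac1{j^{K-1}}.$$

By [5], the optimal cost over all uncoded placements is the value at $t$ of the piecewise linear interpolation of $\varphi$. The function $\varphi$ is strictly convex and strictly decreasing, and the weighted average of $|\mathcal N_f|$ is at most $t$. By Jensen's inequality, a placement therefore achieves capacity if and only if

$$\sum_f\alpha_f=L,\qquad |\mathcal N_f|\in\{\lfloor t\rfloor,\lceil t\rceil\}\ \ \forall f,\qquad \sum_{f:\,n\in\mathcal N_f}\alpha_f=m_n\ \ \forall n.\tag{1}$$

We call a solution of (1) a *fill*. Let $F^*(\boldsymbol m)$ be the least number of sub-messages in a fill with positive integer sizes. Let $F^*_{\mathbb R}(\boldsymbol m)\le F^*(\boldsymbol m)$ be the least number when positive real sizes are allowed. Our designs bound $F^*$ from above, and our converses bound $F^*_{\mathbb R}$ from below. The converses thus remain valid if packets may be subdivided.

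We take the packet size to be divisible by the nonzero numbers among $\lfloor t\rfloor-1$ and $\lceil t\rceil-1$. The delivery scheme of [3] then applies to every integer fill.

**Definition 1.** For $0<\delta\le1/2$, DB$_n$ is *$\delta$-balanced* if

$$\delta\rho L\le m_n\le L-\delta(1-\rho)L.$$

A profile is $\delta$-balanced if all of its DBs are.

A statement holds for *almost all* profiles if, among the profiles with the given $(N,t,L)$, the fraction satisfying it tends to one.

## III. Basic Properties of the Filling Problem

From now on, we treat (1) as a combinatorial problem, which makes sense for all $0\le t\le N$. We use two reductions.

*Complementation.* Replacing $m_n$ by $L-m_n$ and $\mathcal N_f$ by $[N]\setminus\mathcal N_f$ turns fills into fills and $t$ into $N-t$. It preserves $F^*$, $F^*_{\mathbb R}$ and Definition 1.

*A virtual DB.* Add a DB of capacity $(\lceil t\rceil-t)L$, so that the total storage becomes the integer $\lceil t\rceil$. Deleting this DB from a fill of the new profile gives a fill of the old one. Conversely, when $t$ is not an integer, we can add it to all sets of size $\lfloor t\rfloor$. Hence $F^*$ and $F^*_{\mathbb R}$ are unchanged.

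The next lemma says that a DB with a fractional assignment costs at most one extra sub-message. A *cut* divides one sub-message into two of integer sizes.

**Lemma 1.** Let $\mathcal E$ be a nonempty set of DBs with integer capacities $m_n$. Consider sub-messages with integer sizes $\alpha_f$ and integer demands $c_f$. Suppose there are $x_{n,f}\in[0,1]$ with

$$\sum_{n\in\mathcal E}x_{n,f}=c_f\ \ \forall f,\qquad \sum_f\alpha_fx_{n,f}=m_n\ \ \forall n\in\mathcal E.$$

Then, after at most $|\mathcal E|-1$ cuts, each piece of sub-message $f$ can be stored at exactly $c_f$ DBs of $\mathcal E$, so that each DB$_n$ in $\mathcal E$ receives exactly $m_n$ packets.

Lemma 1 is proved in Appendix A. For integer $t$, apply it to one sub-message of size $L$, with $\mathcal E=\{n:0<m_n<L\}$ and $x_{n,1}=m_n/L$. This gives

$$F^*(\boldsymbol m)\le\max\{1,\ |\{n:0<m_n<L\}|\},\tag{2}$$

which is the bound of [6]. With the virtual DB, $F^*\le\min\{N+1,L\}$ for every $t$.

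## IV. A Pairing Placement for Arbitrary Profiles

### A. An Example

Let $N=8$, $t=4$, $L=12$ and $\boldsymbol m=(11,10,9,6,3,3,3,3)$. Pair DB$_i$ with DB$_{4+i}$ for $i\in[4]$. Store a sub-message of size 1 at $\{2,5,7,8\}$ and one of size 2 at $\{1,6,7,8\}$. Each of these sets contains one DB from each pair.

Nine packets remain, and the remaining capacities are $(9,9,9,6,2,1,0,0)$. In every pair, one DB now stores either all of the remaining packets or none. We finish with sub-messages of sizes $6,2,1$ at $\{1,2,3,4\}$, $\{1,2,3,5\}$, $\{1,2,3,6\}$, for a total of five.

### B. General Scheme

**Theorem 1.** Every profile satisfies $F^*(\boldsymbol m)\le\lceil\max\{t,N-t\}\rceil+\log L$.

*Proof.* Since $\max\{\lceil t\rceil,N+1-\lceil t\rceil\}=\lceil\max\{t,N-t\}\rceil$ for non-integer $t$, the virtual DB lets us assume that $t$ is an integer. Order the DBs so that $m_1\ge\cdots\ge m_N$, and let $s=\min\{t,N-t\}$. For $i\in[s]$, put

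$$c_i=\min\{L-m_i,\ m_{t+i}\},\qquad c=\max_ic_i.$$

Then $c\le L-m_t$ and $c\le m_{t+1}\le m_t$, so $c\le L/2$.

If $c\geq1$, let $\kappa=\lfloor\log c\rfloor+1\le\log L$, and take $\kappa$ sub-messages of sizes $1,2,\ldots,2^{\kappa-2}$ and $c-2^{\kappa-1}+1$. These sizes sum to $c$, and every integer in $[0,c]$ is a subset sum of them. If $c=0$, take none.

For $i\in[s]$, DB$_{t+i}$ stores a subset of these sub-messages of total size $c_i$, and DB$_i$ stores the others. For $s<i\le t$, DB$_i$ stores all of them, and we set $c_i=0$. Each sub-message is stored exactly $t$ times.

There remain $L'=L-c$ packets. For $i\le t$, the remaining capacity $m_i-c+c_i$ lies in $[0,L']$, because $c\le m_t$ and $c_i\le L-m_i$. For $n>t$, the remaining capacity is non-negative and at most $m_t\le L'$. By the choice of $c_i$, in each of the $s$ pairs either DB$_i$ has remaining capacity $L'$ or DB$_{t+i}$ has remaining capacity $0$. By (2), at most $N-s=\max\{t,N-t\}$ further sub-messages are needed. ∎

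### C. Tightness

**Theorem 2.** Let $t$ be an integer with $s=\min\{t,N-t\}\ge2$. Let $L\ge2N^2$ and $X=\lfloor L/N^2\rfloor$. Some profile with parameters $(N,t,L)$ satisfies

$$F^*_{\mathbb R}(\boldsymbol m)\ge\max\{t,N-t\}+1+\frac{(s-1)\log X}{s-1+\log X}.$$

In particular, if $\log N=o(\log L)$ and $\log L=o(s)$, the maximum over all profiles of either $F^*$ or $F^*_{\mathbb R}$ is $\max\{t,N-t\}+(1-o(1))\log L$.

*Proof.* By complementation, assume $t=s$, and put $M=N-t+1\ge3$. For $\boldsymbol d\in\{0,\ldots,X-1\}^{t-1}$, let $m_i=L-d_i$ for $i<t$. Let the other $M$ DBs share $L+\sum_id_i\le 2L$ as equally as possible. Each of them gets at most $L$ and at least $\lfloor L/N\rfloor\ge NX$.

Fix an optimal real fill for each $\boldsymbol d$. By (2), it has at most $N$ sub-messages. Call a sub-message *large* if its size is at least $X$, and *small* otherwise.

For $i<t$, DB$_i$ misses fewer than $X$ packets, so it stores every large sub-message. Thus each large sub-message is stored at exactly one of the other $M$ DBs. Each of these DBs stores a large sub-message, since the small ones have total size below $NX$. Hence there are at least $M$ large sub-messages.

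Let $p$ be the largest number of small sub-messages in any of these fills. Each $d_i$ is the total size of the small sub-messages that DB$_i$ misses. So every $\boldsymbol d$ lies in the span of $p$ vectors from $\{0,1\}^{t-1}$. A point of such a span is determined by at most $p$ of its coordinates. Therefore $X^{t-1}\le2^{p(t-1)}X^p$, which gives the stated bound. The last assertion follows by combining it with Theorem 1. ∎

## V. An Iterative Placement Design

The largest-first rule of [11] serves the $t$ DBs with the most remaining capacity and takes the largest feasible step. We take half of that step. As a result, the algorithm never creates a remaining capacity much smaller than the current step, and this allows a comparison with an optimal fill.

### A. Iterative Placement Algorithm

We assume that $t$ is an integer, after adding the virtual DB if necessary.

**Algorithm 1.** Set $\boldsymbol x\leftarrow\boldsymbol m$ and $\ell\leftarrow L$. While $\ell>0$:

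1. Let $\mathcal T$ be a set of $t$ DBs with the largest $x_n$.
2. Let $V=\min_{n\in\mathcal T}x_n$ and $U=\ell-\max_{n\notin\mathcal T}x_n$.
3. Store a new sub-message of size $\alpha=\lceil\min\{U,V\}/2\rceil$ at $\mathcal T$.
4. Subtract $\alpha$ from $\ell$ and from $x_n$ for each $n\in\mathcal T$.

The conditions $0\le x_n\le\ell$ and $\sum_nx_n=t\ell$ imply $U,V\ge1$ whenever $\ell>0$. They are preserved because $1\le\alpha\le\min\{U,V\}$. Hence the algorithm ends with a fill.

### B. Convergence

**Theorem 3.**

(a) On every profile, Algorithm 1 uses at most $1+(4F^*_{\mathbb R}(\boldsymbol m)+2)\ln L$ sub-messages.

(b) On a $\delta$-balanced profile with integer $t$, it uses at most $1+12\ln L/(\delta\bar\rho)$ sub-messages.

*Proof.* Put $y_n=\ell-x_n$. Neither $x_n$ nor $y_n$ ever increases. Since $V$ is the $t$-th largest $x_n$ and $U$ is the $(N-t)$-th largest $y_n$, they never increase either. Just after $x_n$ is changed, it is at least $\lfloor V/2\rfloor$ for the $V$ of that iteration. The same holds for $y_n$ and $U$. So at the start of every iteration, for all $n$,

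$$x_n\ge\min\{m_n,\lfloor V/2\rfloor\},\qquad y_n\ge\min\{L-m_n,\lfloor U/2\rfloor\}.\tag{3}$$

We also have

$$\sum_{n\notin\mathcal T}x_n=\sum_{n\in\mathcal T}y_n,\qquad U+V\ge\ell.\tag{4}$$

These facts are symmetric under complementation, which exchanges $U$ and $V$.

(a) Let $(\alpha_f,\mathcal N_f)$, $f\in[\Phi]$, be an optimal real fill, and let $z=\max_{n\notin\mathcal T}x_n=\ell-U$. We claim that $z\le2\Phi U$.

If $\lfloor V/2\rfloor<\Phi U$, then $z\le V<2\Phi U$. Otherwise, we use $y_n\le\ell-V\le U$ for $n\in\mathcal T$, and $|\mathcal T|=|\mathcal N_f|$, to obtain

$$\begin{aligned}
\sum_{n\notin\mathcal T}x_n=\sum_{n\in\mathcal T}y_n&\le\sum_{n\in\mathcal T}\min\{L-m_n,U\}\le\sum_f|\mathcal T\setminus\mathcal N_f|\min\{\alpha_f,U\}\\
&=\sum_f|\mathcal N_f\setminus\mathcal T|\min\{\alpha_f,U\}\le\sum_{n\notin\mathcal T}\min\{m_n,\Phi U\}\le\sum_{n\notin\mathcal T}\min\{x_n,\Phi U\}.
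\end{aligned}$$

The last step follows from (3). This forces $z\le\Phi U$, and the claim follows.

Thus $\ell\le(2\Phi+1)U$, and by symmetry $\ell\le(2\Phi+1)V$. Each iteration multiplies $\ell$ by at most $1-1/(4\Phi+2)$. Since $\ell\ge1$ before the last iteration, (a) follows.

(b) We claim that $V\ge\delta\rho\ell/6$. This is clear if $V\ge\ell/2$. Otherwise $U>\ell/2>V\ge1$, so $\lfloor U/2\rfloor\ge U/3>\ell/6$. Then (3) gives $y_n\ge\delta(1-\rho)\ell/6$ for all $n$, and (4) gives

$$(N-t)V\ge t\delta(1-\rho)\ell/6,$$

which is the claim. By symmetry, $U\ge\delta(1-\rho)\ell/6$. Hence $\alpha\ge\delta\bar\rho\ell/12$ in every iteration, and (b) follows. ∎

## VI. An Asymptotically Optimal Placement Design

### A. A Motivating Example

Let $t=N/2$, and take two sub-messages of size 1. A DB with even capacity may store both or neither. A DB with odd capacity may store either one. In each case its remaining capacity is even, and a fair choice between its two options uses each sub-message with probability $1/2$. So, on average, both sub-messages are stored $t$ times, whatever the profile is. We could then continue with sizes $2,2,4,4,\ldots$, spending two sub-messages per binary digit of $L$.

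The general design removes many digits at once, at a cost close to $1/h(\rho)$ sub-messages per digit. A small reserved set of DBs makes the averages exact.

### B. Digit Systems

For $0<\rho\le1/2$ and an integer $k\ge8$, define

$$p=\lceil k/\rho\rceil+1,\qquad g=\lceil8/\rho\rceil,\qquad \nu=p+g\lceil\log k\rceil,\qquad w=k+2+10\lceil\log k\rceil,\qquad\gamma=p^{-2}.$$

**Lemma 2.** Let $B$ be an integer with $1\le B\le kh(\rho)/\rho-31\log p$. There is a vector $\boldsymbol a\in\{0,\ldots,2^B-1\}^\nu$, with $a_j=2^{j-1}$ for $j\le B$, such that for every integer $r$,

$$\mathrm{conv}\{\boldsymbol b\in\{0,1\}^\nu:\ |\boldsymbol b|\le w,\ \ \boldsymbol a\cdot\boldsymbol b\equiv r \ (\mathrm{mod}\ 2^B)\}\ \supseteq\ \rho\mathbf 1+[-\gamma,\gamma]^\nu.$$

**Lemma 3.** For $n$ in a finite set $\mathcal G$, let $S_n\subseteq\{0,1\}^\nu$ consist of vectors of weight at most $w$, and let $\boldsymbol y\in\mathrm{conv}\,S_n$. Then there are $\boldsymbol b_n\in S_n$ with

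$$\Big\|\sum_{n\in\mathcal G}\boldsymbol b_n-|\mathcal G|\,\boldsymbol y\Big\|_\infty\le2w.$$

Lemmas 2 and 3 are proved in Appendices B and C.

### C. Storage Placement Scheme

**Theorem 4.** There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ be an integer and let $0<\delta\le1/2$. If at most $(\bar\rho/(4k))^2N$ DBs fail to be $\delta$-balanced, then

$$F^*(\boldsymbol m)\le\Big(1+\frac{C\log k}{k}\Big)\frac{\log L}{h(\rho)}+\frac{Ck}{\delta\bar\rho}.$$

*Proof.* By complementation, assume $\rho\le1/2$. Let $B^*=\lfloor kh(\rho)/\rho-31\log p\rfloor$. We have $h(\rho)/\rho\ge\max\{2,\log(1/\rho)\}$. So, for $k_0$ large and with absolute implied constants,

$$p\le\nu\le\frac{k+O(\log k)}{\rho}\le\frac{2k}{\rho},\qquad w\le2k,\qquad B^*\ge(k-O(\log k))\frac{h(\rho)}{\rho}\ge1.\tag{5}$$

If $N<4\lceil2w/\rho\rceil$ or $L<24k/(\delta\rho)$, the theorem follows from $F^*\le\min\{N+1,L\}$. We assume that neither holds.

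Let $\mathcal U$ be the set of DBs that are not $\delta$-balanced. Reserve a set $\mathcal E$ of $\lceil2w/\rho\rceil$ balanced DBs, and let $\mathcal G$ contain the other balanced DBs. Then $|\mathcal G|\ge N/2$.

*Step 1: The sizes.* Let $D\ge2$ be the largest power of two with $D\le\delta\rho L/(12k)$. Write $\log D=B_1+\cdots+B_J$ with integers $1\le B_i\le B^*$ and $J=\lceil\log D/B^*\rceil$. Put $D_0=1$ and $D_i=2^{B_1+\cdots+B_i}$, so that $\sum_{i=1}^JD_i\le2D$.

For $i\in[J]$, let $\boldsymbol a^{(i)}$ be given by Lemma 2 with $B=B_i$. *Level $i$* consists of $\nu$ sub-messages of sizes $D_{i-1}a^{(i)}_j<D_i$. *Level 0* is one sub-message of size less than $D$, chosen so that the total size $W$ of all levels satisfies $W\equiv L\pmod D$. We call all these sub-messages *fine*. Those of size zero are discarded at the end. We have

$$W\le(2\nu+1)D\le6kD/\rho\le\delta L/2.\tag{6}$$

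The other $L-W$ packets form $q=(L-W)/D<24k/(\delta\rho)$ *coarse* sub-messages of size $D$.

In Steps 2 and 3, we assign fine sub-messages so that every DB in $\mathcal U\cup\mathcal G$ has a remaining capacity that is a multiple of $D$ and lies in $[0,L-W]$.

*Step 2: The DBs in $\mathcal U$.* The sizes $1,2,4,\ldots,D/2$ all occur among the fine sub-messages. Fix one sub-message of each of these sizes.

If $m_n<\delta\rho L$, then DB$_n$ stores those given by the binary expansion of $m_n\bmod D$. Its remaining capacity is $D\lfloor m_n/D\rfloor$.

If $L-m_n<\delta(1-\rho)L$, then DB$_n$ stores all fine sub-messages except those given by the binary expansion of $(L-m_n)\bmod D$. Its remaining capacity is $L-W-D\lfloor(L-m_n)/D\rfloor$.

Both values are multiples of $D$. They lie in $[0,L-W]$ because $\delta L\le L/2\le L-W$.

*Step 3: The DBs in $\mathcal G$.* Let $u_f$ be the number of DBs in $\mathcal U$ that store the fine sub-message $f$, and put

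$$y_f=\frac{\rho(|\mathcal G|+|\mathcal U|)-u_f}{|\mathcal G|}.$$

Then $|y_f-\rho|\le|\mathcal U|/|\mathcal G|\le(\rho/(2k))^2\le\gamma$.

Store the level 0 sub-message $f$ at any $\lfloor y_f|\mathcal G|\rfloor$ DBs of $\mathcal G$. Then process the levels $i=1,\ldots,J$ in order. Before level $i$, each DB$_n$ in $\mathcal G$ has remaining capacity $D_{i-1}r_n$ for an integer $r_n$. Let $S_n$ be the set of binary vectors in Lemma 2 for $\boldsymbol a^{(i)}$ and $r=r_n$. The vector of the $y_f$ of level $i$ lies in every $\mathrm{conv}\,S_n$. Lemma 3 therefore supplies vectors $\boldsymbol b_n\in S_n$, and DB$_n$ stores the sub-messages indicated by $\boldsymbol b_n$. Its remaining capacity becomes a multiple of $D_i$.

In total, DB$_n$ takes at most $(2w+1)D\le6kD\le\delta\rho L\le m_n$ packets. Its remaining capacity is thus a non-negative multiple of $D$. By (6), it is at most $m_n\le L-\delta L/2\le L-W$.

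Let $v_f$ be the number of DBs in $\mathcal U\cup\mathcal G$ that store the fine sub-message $f$. By construction,

$$|v_f-\rho(N-|\mathcal E|)|\le2w\le\rho|\mathcal E|.\tag{7}$$

*Step 4: A fractional completion.* Each DB in $\mathcal E$ takes the fraction $(t-v_f)/|\mathcal E|$ of each fine sub-message $f$. By (7), this fraction lies in $[0,2\rho]\subseteq[0,1]$. The DB uses at most $2\rho W\le\delta\rho L\le m_n$ of its capacity, and what remains lies in $[0,L-W]$ as before.

Add the virtual DB, which has capacity zero if $t$ is an integer. It takes the fraction $\lceil t\rceil-t$ of every fine sub-message.

Each fine sub-message is now covered $\lceil t\rceil$ times. The remaining capacities all lie in $[0,L-W]$, and they sum to $\lceil t\rceil(L-W)$. Arrange the coarse sub-messages on a circle of length $L-W$. Starting at a boundary between sub-messages, lay the remaining capacities end to end around the circle, beginning with $\mathcal U\cup\mathcal G$. Each point is covered $\lceil t\rceil$ times, and at most once by each DB. The DBs in $\mathcal U\cup\mathcal G$ receive whole coarse sub-messages.

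*Step 5: Removing the fractions.* Only $\mathcal E$ and the virtual DB have fractional assignments. Their total share of each sub-message is an integer, namely $\lceil t\rceil$ minus the number of other DBs storing it. Lemma 1 makes the assignment integral with at most $|\mathcal E|$ cuts. Deleting the virtual DB gives a fill, so

$$F^*(\boldsymbol m)\le J\nu+1+q+|\mathcal E|\le\frac{\nu}{B^*}\log L+O\Big(\frac{k}{\delta\rho}\Big).$$

By (5), $\nu/B^*\le(1+O(\log k/k))/h(\rho)$. ∎

### D. Converse

**Theorem 5.** Suppose $Y=\lfloor\bar\rho L/2\rfloor\ge1$, and let

$$\Psi=\frac{N(\log Y-2)}{Nh(\rho)+\log((L+1)/\bar\rho)}.$$

Among the profiles with parameters $(N,t,L)$, at least $Y^{N-1}/N$ are $\frac12$-balanced, and at most $2^{-N}Y^{N-1}/N$ satisfy $F^*_{\mathbb R}(\boldsymbol m)\le\Psi$.

*Proof.* Assume $\rho\le1/2$. The vectors in $\{0,\ldots,Y-1\}^N$ have at most $NY$ different coordinate sums, so at least $Y^{N-1}/N$ of them share one sum. Subtract one of these vectors from each of them. Then add a fixed profile whose entries are $\lfloor\rho L\rfloor$ or $\lceil\rho L\rceil$. The results are distinct profiles with $|m_n-\rho L|<Y\le\rho L/2$, so they are $\frac12$-balanced.

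Next, the inequality $\binom Nj\rho^j(1-\rho)^{N-j}\le1$ gives

$$\binom Nj\le2^{Nh(\rho)}\Big(\frac{1-\rho}{\rho}\Big)^{j-t}.$$

So at most $2^{Nh(\rho)}/\rho$ subsets of $[N]$ have size $\lfloor t\rfloor$ or $\lceil t\rceil$.

We may assume $F=\lfloor\Psi\rfloor\ge1$. Once $\mathcal N_1,\ldots,\mathcal N_F$ are chosen, with repetitions allowed, (1) confines $\boldsymbol m$ to an affine subspace of dimension at most $F-1$. Such a subspace contains at most $(L+1)^{F-1}$ points of $\{0,\ldots,L\}^N$. The number of profiles with $F^*_{\mathbb R}\le\Psi$ is therefore at most

$$\frac1{L+1}\Big(\frac{2^{Nh(\rho)}(L+1)}{\rho}\Big)^{F}\le\frac{(Y/4)^N}{L+1}\le\frac{2^{-N}Y^{N-1}}{N}.\qquad∎$$

### E. The Optimal Number of Sub-Messages

**Corollary 1.** Let $N\to\infty$, and consider either of the following settings.

(a) All profiles, where $t/N$ tends to a constant in $(0,1)$ and $L\to\infty$.

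(b) The $\delta$-balanced profiles for a fixed $\delta\in(0,1/2]$, where $t$ is arbitrary and $\Lambda=\log L/\log(1/\bar\rho)\to\infty$.

Then all but a vanishing fraction of these profiles satisfy

$$(1-o(1))\Big(\frac1N+\frac{h(\rho)}{\log L}\Big)^{-1}\le F^*_{\mathbb R}(\boldsymbol m)\le F^*(\boldsymbol m)\le(1+o(1))\min\Big\{N,\frac{\log L}{h(\rho)}\Big\}.\tag{8}$$

In setting (b), the upper bound holds for every profile. In particular, for all but a vanishing fraction of the profiles, $F^*$ and $F^*_{\mathbb R}$ both equal

$$(1+o(1))\frac{\log L}{h(\rho)}\quad\text{if }\log L=o(Nh(\rho)),\qquad\qquad(1+o(1))N\quad\text{if }Nh(\rho)=o(\log L).$$

*Proof.* In both settings, $\Lambda\to\infty$ and the family contains all $\frac12$-balanced profiles. Moreover, $\log Y-2$ and $\log((L+1)/\bar\rho)$ are both $(1+o(1))\log L$. Theorem 5 gives the lower bound. Since $F^*\le N+1$, it remains to show that $F^*\le(1+o(1))\log L/h(\rho)$.

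In setting (b), the inequality $h(\rho)\le\bar\rho\log(e/\bar\rho)$ gives $\log L/h(\rho)\ge\Lambda/(3\bar\rho)$. Apply Theorem 4 with $k=\lceil\sqrt\Lambda\rceil$.

In setting (a), fix $k\ge k_0$ and a constant $\eta>0$ with $\eta\le(\bar\rho/(4k))^2$ for all large $N$. For a fixed $\delta$, at most $\delta L+2\le2\delta L$ values of $m_n$ are not $\delta$-balanced once $L$ is large. A profile is determined by its first $N-1$ entries. So the number of profiles with more than $\eta N$ unbalanced DBs is at most

$$2^N(2\delta)^{\eta N-1}(L+1)^{N-1}.$$

By Theorem 5, there are at least $Y^{N-1}/N$ profiles, and $Y\ge\bar\rho(L+1)/3$ for large $L$. The ratio of the two counts is at most $N(6/\bar\rho)^N(2\delta)^{\eta N-1}$. This tends to zero if $\delta$ is a small enough constant. By Theorem 4, almost all profiles satisfy

$$F^*\le\Big(1+\frac{C\log k}k+o(1)\Big)\frac{\log L}{h(\rho)}.$$

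Letting $k\to\infty$ sufficiently slowly completes the proof. ∎

## VII. Discussion

Corollary 1 has an information-theoretic interpretation. A typical profile carries about $N\log L$ bits, and the choice of one set $\mathcal N_f$ carries about $Nh(\rho)$ bits. When $\log L=o(Nh(\rho))$, the design of Section VI uses almost all of the information in each such choice. For almost all profiles in setting (a), a number of sub-messages of order $N$ is needed only when $L$ is exponential in $N$. Theorem 2 shows that some restriction on the profile is unavoidable for a logarithmic bound.

For $t\ge2$, delivery by the scheme of [3] cuts each sub-message into at most $\lceil t\rceil-1$ pieces. In setting (a), almost all profiles therefore need $O(N\log L)$ pieces per message in total, compared with the $O(N^2)$ bound of [6].

Three questions are left open. First, when $\log L$ has the same order as $Nh(\rho)$, the two sides of (8) differ by a factor of at most $2+o(1)$, and we do not determine the constant. Second, Lemma 2 is proved by a random choice, whereas the explicit Algorithm 1 attains the optimal order for balanced profiles with integer $t$ and fixed $\delta$ and $\rho$, but is not shown to attain the optimal constant. Third, our converses apply to the architecture of Section II and do not cover coded storage.

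## VIII. Conclusion

We improved the bound of $N$ sub-messages for heterogeneous SC-PIR by accounting for the message length. Every profile can be filled with at most $\lceil\max\{t,N-t\}\rceil+\log L$ sub-messages, and an explicit algorithm comes within a factor $O(\log L)$ of the minimum. When $t/N$ tends to a constant in $(0,1)$, $L\to\infty$ and $\log L=o(N)$, the minimum for almost all profiles is $(1+o(1))\log L/h(t/N)$.

## Appendix A: Proof of Lemma 1

Form a matrix with one row for each DB in $\mathcal E$ and one column for each packet. Give every packet of sub-message $f$ the column $(x_{n,f})_n$. The entries lie in $[0,1]$, and all row and column sums are integers. By the integrality of bipartite flows, there is a binary matrix with the same sums.

Order the packets by non-increasing demand, keeping the packets of each sub-message consecutive, and fix $n\in\mathcal E$. Suppose DB$_n$ holds a packet $j$ but not an earlier packet $i$. The demand of $i$ is at least that of $j$, so some other DB holds $i$ but not $j$. Exchanging these two packets between the two DBs preserves all sums. After finitely many exchanges, DB$_n$ holds exactly the first $m_n$ packets. This requires at most one cut.

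Remove DB$_n$, lower the demands of its packets by one, and repeat. When one DB is left, all demands are $0$ or $1$ and are constant on each piece, so no cut is needed. ∎

## Appendix B: Proof of Lemma 2

Let $Q=2^B$, and note that $B<p$, $p\ge17$ and $16\le g\le p$. We use one elementary fact.

*If $\boldsymbol a$ is uniform in $\mathbb Z_Q^d$ and $\boldsymbol b,\boldsymbol b'$ are distinct nonzero binary vectors, then $\boldsymbol a\cdot\boldsymbol b$ and $\boldsymbol a\cdot\boldsymbol b'$ are independent and uniform.*

Indeed, we may assume that $b_j=1$ and $b'_j=0$ for some $j$. Then $\boldsymbol a\cdot\boldsymbol b'$ is uniform and does not depend on $a_j$, while $\boldsymbol a\cdot\boldsymbol b$ is uniform given all entries other than $a_j$.

We build $\boldsymbol a$ in rounds. Given a vector $\boldsymbol a$ of length $d$ and a weight limit, call $r\in\mathbb Z_Q$ *good* if the convex hull of the binary solutions of $\boldsymbol a\cdot\boldsymbol b\equiv r$ within the limit contains $\rho\mathbf 1+[-\gamma,\gamma]^d$. Otherwise call $r$ *bad*.

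### A. Most Residues Are Good

We start with $d=p$ and weight limit $k+2$. Put $a_j=2^{j-1}$ for $j\le B$. Choose the vector $\boldsymbol a''$ of the other $p-B$ entries uniformly at random.

For $j\in[p]$ and $\sigma\in\{0,1\}$, define a distribution $P_{j,\sigma}$ on $\{0,1\}^p$ as follows. Set $b_j=\sigma$. On the other $p-1$ coordinates, choose a uniform vector of weight $k$ or $k+1$, mixing the two weights so that the mean weight is $\rho(p-1)\in[k,k+1)$. The mean of $P_{j,\sigma}$ equals $\sigma$ in coordinate $j$ and $\rho$ in every other coordinate.

Since $h(x)/x$ is decreasing and $k/(p-1)\le\rho$,

$$\binom{p-1}{k}\ge\frac{2^{(p-1)h(k/(p-1))}}{p}\ge\frac{2^{kh(\rho)/\rho}}p\ge Qp^{30}.$$

Also $\binom{p-1}{k+1}\ge\frac12\binom{p-1}k$, because $p-1\ge2k$. So every point has probability at most $\varepsilon/Q$, where $\varepsilon=2p^{-30}$.

Fix $r$ and one of these distributions $P$. Let $\xi(\boldsymbol b)$ be either the constant $1$ or one coordinate of $\boldsymbol b$, and define

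$$X_\xi=Q\sum_{\boldsymbol b:\ \boldsymbol a\cdot\boldsymbol b\equiv r}P(\boldsymbol b)\,\xi(\boldsymbol b).$$

Write $\boldsymbol b=(\boldsymbol b',\boldsymbol b'')$ with $\boldsymbol b'\in\{0,1\}^B$. For each $\boldsymbol b''$, exactly one $\boldsymbol b'$ solves the congruence, namely the binary expansion of $(r-\boldsymbol a''\cdot\boldsymbol b'')\bmod Q$. Thus $X_\xi=\sum_{\boldsymbol b''}Z_{\boldsymbol b''}$, where $Z_{\boldsymbol b''}\in[0,\varepsilon]$ is a function of $\boldsymbol a''\cdot\boldsymbol b''$.

The terms with $\boldsymbol b''\ne\mathbf 0$ are pairwise independent and have means $\sum_{\boldsymbol b'}P(\boldsymbol b',\boldsymbol b'')\xi(\boldsymbol b',\boldsymbol b'')$. The term $Z_{\mathbf 0}$ is constant. Both it and $\sum_{\boldsymbol b'}P(\boldsymbol b',\mathbf 0)\xi(\boldsymbol b',\mathbf 0)$ lie in $[0,\varepsilon]$. Hence

$$|\mathbb EX_\xi-\mathbb E_P\xi|\le\varepsilon,\qquad\mathrm{Var}\,X_\xi\le\varepsilon,\qquad\mathbb E(X_\xi-\mathbb E_P\xi)^2\le2\varepsilon.$$

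There are $2p(p+1)\le3p^2$ pairs $(P,\xi)$. By Markov's inequality, $|X_\xi-\mathbb E_P\xi|\le p^{-3}$ holds for all of them, except with probability at most

$$3p^2\cdot2\varepsilon p^6=12p^{-22}\le g^{-21}.$$

Suppose all these estimates hold. The mean of $P_{j,\sigma}$ conditioned on $\boldsymbol a\cdot\boldsymbol b\equiv r$ has coordinates $X_\xi/X_1$. It is therefore within $4p^{-3}$ of the unconditioned mean in every coordinate.

Given $\boldsymbol\theta\in\mathbb R^p$ with $\|\boldsymbol\theta\|_1=1$, pick $j$ with $|\theta_j|\ge1/p$. Take $\sigma=1$ if $\theta_j>0$, and $\sigma=0$ otherwise. The conditional mean $\boldsymbol z$ of $P_{j,\sigma}$ satisfies

$$\boldsymbol\theta\cdot(\boldsymbol z-\rho\mathbf 1)\ge\frac\rho p-\frac4{p^3}\ge\frac k{p^2}-\frac4{p^3}\ge\gamma.$$

Each such $\boldsymbol z$ lies in the convex hull of the solutions of weight at most $k+2$. By the separating hyperplane theorem, $r$ is good.

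Averaging over $r$, we can fix $\boldsymbol a''$ so that the fraction $\beta$ of bad residues satisfies $g^{20}\beta\le1/g$.

### B. All Residues Are Good

In each further round, we append a vector $\tilde{\boldsymbol a}$ of $g$ entries and raise the weight limit by 10. Let $\mathcal A\subseteq\{0,1\}^g$ consist of the vectors of weight 7 or 9, and let $\mathcal A'$ consist of those of weight 6 or 10. These families are disjoint, and each has at most $g^{10}$ members.

Both convex hulls contain $\rho\mathbf 1+[-\gamma,\gamma]^g$. To see this, take $\boldsymbol x$ in that cube. Its entries lie in $[0,3/4]$. Its coordinate sum $S$ lies in $[7.5,9]$, since $8\le\rho g<8.5$ and $\gamma g\le1/2$. For each integer $u$ with $6\le u\le10$, the vector $u\boldsymbol x/S$ lies in $[0,1]^g$ and has sum $u$. It is thus a convex combination of binary vectors of weight $u$. Finally, $\boldsymbol x$ lies between $7\boldsymbol x/S$ and $9\boldsymbol x/S$, and also between $6\boldsymbol x/S$ and $10\boldsymbol x/S$.

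Suppose that $r-\tilde{\boldsymbol a}\cdot\boldsymbol b$ is good before the round for every $\boldsymbol b\in\mathcal A$. Then the convex hull for $r$ after the round contains the product of the old cube with $\mathrm{conv}\,\mathcal A$, so $r$ is good. The same holds for $\mathcal A'$. Hence $r$ can be bad after the round only if there are $\boldsymbol b\in\mathcal A$ and $\boldsymbol b'\in\mathcal A'$ for which $r-\tilde{\boldsymbol a}\cdot\boldsymbol b$ and $r-\tilde{\boldsymbol a}\cdot\boldsymbol b'$ were both bad.

For uniform $\tilde{\boldsymbol a}$, pairwise independence bounds the probability of this event by $g^{20}\beta^2$. So some choice of $\tilde{\boldsymbol a}$ gives a new bad fraction $\beta'$ with

$$g^{20}\beta'\le(g^{20}\beta)^2.$$

After $\lceil\log k\rceil$ rounds, the bad fraction is less than $g^{-k}$. Since $Q\le2^{kh(\rho)/\rho}\le(e/\rho)^k\le g^k$, no residue is bad. The final length is $\nu$ and the final weight limit is $w$. ∎

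## Appendix C: Proof of Lemma 3

We follow the iterated rounding method of [14]. For each $n$, write $\boldsymbol y=\sum_{\boldsymbol b\in S_n}\lambda_{n,\boldsymbol b}\boldsymbol b$ as a convex combination. Call a variable $\lambda_{n,\boldsymbol b}$ *floating* if it lies in $(0,1)$. Call a coordinate $j$ *active* if more than $2w$ floating variables have $b_j=1$.

Suppose there are $v>0$ floating variables. Fewer than $v/2$ coordinates are active, because each vector has weight at most $w$. At most $v/2$ indices $n$ have a floating variable, because each such index has at least two. Hence there is a nonzero change of the floating variables that preserves every sum $\sum_{\boldsymbol b}\lambda_{n,\boldsymbol b}$ and every active coordinate of $\sum_{n,\boldsymbol b}\lambda_{n,\boldsymbol b}\boldsymbol b$. Move in this direction until some variable reaches $0$ or $1$, and repeat.

At the end, exactly one variable equals $1$ for each $n$, and it defines $\boldsymbol b_n$. A coordinate does not change while it is active. Afterwards, it depends on at most $2w$ floating variables, each of which changes by less than one. ∎
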